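# Sharp Effective Dimension Bounds for Kernel Learning under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang bounded the excess risk of learning in a bounded convex subset of a Hilbert function space in terms of an effective dimension $D_\lambda$. We ask for the best bound, including its constant, that holds for every convex subset of a given ball. For empirical risk minimization it is given by $D_\lambda$ itself. For the best estimator with values in the subset, it is given by a smaller dimension, the average of $D_{\lambda/t^2}$ under the semicircle law in $t$.

The results are asymptotic. They assume a bounded kernel and an effective dimension at the optimal scale that grows faster than $\ln^3 n$. The upper bounds hold for smooth, strongly convex losses whose derivative is bounded at the optimal predictor. The matching lower bounds are for least squares, each under one further spectral condition. They use cones and convex hulls of random codes.

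## 1 Introduction

In supervised learning we observe $n$ independent copies of a pair $(x,y)$ and look for a predictor $p$ with small risk $L(p)=E_{x,y}f(p(x),y)$. We take predictors from a separable reproducing kernel Hilbert space $H$, so that $p(x)=p\cdot\phi_x$, and assume $\|\phi_x\|\le1$. A *model* is a nonempty closed convex subset $\Omega$ of the ball $\{\|p\|\le A\}$. We write $p_\Omega$ for a minimizer of $L$ in $\Omega$, and $\hat E$, $\hat L$ for the empirical mean and risk.

Our assumptions are those of Zhang [18], after rescaling the loss:

$$1\le f''/2\le\alpha,\qquad |f'(p_\Omega(x),y)|\le2\sigma\quad\text{almost surely}.\tag{1}$$

Derivatives refer to the first argument. For least squares, $f(p,y)=(p-y)^2$, this means $|y-p_\Omega(x)|\le\sigma$. The regression function need not belong to $\Omega$.

Let $P$ be the distribution of $x$. Let $\Sigma=E_x\phi_x\phi_x^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$. Zhang introduced the effective dimension $D_\lambda$ and bounded the excess risk of the empirical minimizer $\hat p_0$ in $\Omega$ by a multiple of $\Delta_n$, where

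$$D_\lambda=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad \Delta_n=\inf_{\lambda>0}\Big[\lambda A^2+\frac{\sigma^2D_\lambda}{n}\Big].$$

This bound does not depend on the shape of $\Omega$. What is the best bound with that property? For a given kernel, loss and $P$, define

$$\mathcal E_n^{\rm erm}=\sup_\Omega\ \sup\ \big[EL(\hat p_0)-L(p_\Omega)\big],\qquad
\mathcal E_n^{\rm opt}=\sup_\Omega\ \inf_{\hat p\in\Omega}\ \sup\ \big[EL(\hat p)-L(p_\Omega)\big].$$

The inner suprema are over all distributions of $(x,y)$ that have marginal $P$ and satisfy (1). The infimum is over all estimators with values in $\Omega$, which may use knowledge of $P$ and $\Omega$.

The answer involves a second dimension:

$$D^*_\lambda=\sum_i\frac{\lambda_i}{(\sqrt\lambda+\sqrt{\lambda_i+\lambda})^2}=\frac2\pi\int_{-1}^1D_{\lambda/t^2}\sqrt{1-t^2}\,dt,\qquad \Delta^*_n=\inf_{\lambda>0}\Big[\lambda A^2+\frac{\sigma^2D^*_\lambda}{n}\Big].$$

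We keep $A,\sigma,\alpha$ fixed, allow the kernel and $P$ to depend on $n$, and use three conditions:

$$\text{(C1)}\ \ \frac{n\Delta_n}{\ln^3n}\to\infty,\qquad
\text{(C2)}\ \ \frac{\lambda_1}{\Delta_n}\to\infty,\qquad
\text{(C3)}\ \sum_{i:\,\lambda_i<\ln^2n/n}\lambda_i=o(n\Delta_n^2).$$

All three hold when $\lambda_i\sim ci^{-2s}$ with $s>1/2$. Under (C1) we prove, for every loss satisfying (1), that

$$\mathcal E_n^{\rm erm}\le(1+o(1))\Delta_n,\qquad \mathcal E_n^{\rm opt}\le(1+o(1))\Delta_n^*.$$

For least squares, the first bound is an equality if (C2) also holds, and the second if (C3) also holds. The ratio $\Delta_n/\Delta_n^*$ always lies in $[1,2]$, and both ends occur in the limit. The optimal estimator adds a quadratic penalty that does not depend on $\Omega$, and it depends on $P$ only through the choice of $\lambda$.

Much is known up to constant factors. Localized complexities give upper bounds for general classes [2, 7]. Optimal rates appear in [3] under spectral and source conditions, and in [12, 13] for misspecified problems. Least squares on a ball is analyzed closely in [17]. The risk of constrained least squares depends delicately on the set [4], and can increase when the set shrinks [1].

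The closest exact result is Pinsker's theorem [11], which was recently extended to kernels in high dimension [8]. Its formula has $\sum_i(1-\sqrt{\lambda/\lambda_i})_+^2$ in place of $D_\lambda$, and it assumes that the regression function lies in the ball. We know of no earlier determination of either constant considered here.

## 2 Decomposition of the excess risk

Write $\|u\|_B^2=u\cdot Bu$ for a positive operator $B$, and define

$$Q_\lambda=(\Sigma+\lambda)^{-1},\qquad G_\lambda=\big(\sqrt\lambda+\sqrt{\Sigma+\lambda}\big)^2,\qquad R_\lambda=\lambda+\sqrt{\lambda(\Sigma+\lambda)}.$$

A hat on these operators means that $\Sigma$ is replaced by $\hat\Sigma=\hat E\phi_x\phi_x^T$. We have $D_\lambda=\operatorname{tr}\Sigma Q_\lambda$, $D_\lambda^*=\operatorname{tr}\Sigma G_\lambda^{-1}$, and

$$G_\lambda=\Sigma+2R_\lambda=R_\lambda^2/\lambda.\tag{2}$$

Further properties are collected in Appendix A.

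**Definition 2.1** The penalized estimator at scale $\lambda>0$ is

$$\hat p_\lambda=\arg\min_{q\in\Omega}\big[\hat L(q)+q\cdot\hat R_\lambda q\big].$$

In this section and the next, put $p=p_\Omega$ and

$$b_h(x,y)=f(p(x)+h(x),y)-f(p(x),y)-f'(p(x),y)h(x),\qquad \xi=\tfrac12(E_{x,y}-\hat E)f'(p(x),y)\phi_x.$$

By (1), $h(x)^2\le b_h\le\alpha h(x)^2$. Moreover $E\xi=0$ and $E\xi\xi^T\preceq\sigma^2\Sigma/n$.

The next lemma uses the Bregman decomposition of [18] and keeps the negative quadratic term, as in [7].

**Lemma 2.1** *Let $R$ be a bounded positive semidefinite operator, possibly sample dependent. Let $\hat p$ minimize $\hat L(q)+q\cdot Rq$ over $\Omega$, and put $h=\hat p-p$. Then*

$$L(\hat p)-L(p)\le 2(\xi-Rp)\cdot h-h\cdot(\hat\Sigma+2R)h+(E_{x,y}-\hat E)b_h.$$

**Proof** Optimality gives $\hat Ef'(\hat p(x),y)h(x)+2(p+h)\cdot Rh\le0$. The product $[f'(\hat p(x),y)-f'(p(x),y)]h(x)$ is the sum of the two Bregman divergences between $p(x)$ and $\hat p(x)$, so it is at least $b_h+h(x)^2$. Hence

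$$\hat E[f'(p(x),y)h(x)+b_h]\le-2p\cdot Rh-h\cdot(\hat\Sigma+2R)h.$$

The true expectation of the bracket is $L(\hat p)-L(p)$. It differs from the empirical one by $2\xi\cdot h+(E_{x,y}-\hat E)b_h$. $\square$

The lemma explains the penalty. Maximizing its first two terms over $h$ gives $\|\xi-Rp\|^2_{(\hat\Sigma+2R)^{-1}}$. A larger $R$ reduces the contribution of $\xi$. By (2), $\hat R_\lambda$ is the largest function of $\hat\Sigma$ for which the term quadratic in $p$ never exceeds $\lambda\|p\|^2$.

## 3 Ratio inequalities and generalization bounds

We use two known concentration results.

**Proposition 3.1** ([10]; [16, Theorem 7.7.1]) *Let $z_1,\dots,z_n$ be independent copies of a vector $z$ in a separable Hilbert space, with $\|z\|^2\le B$, $B\ge1$, and $\Gamma=Ezz^T\preceq I$. For $0<t\le1$,*

$$\Pr\big(\|\hat Ezz^T-\Gamma\|>t\big)\le16B\exp(-nt^2/(3B)).$$

This is the intrinsic dimension Bernstein inequality for $\pm(z_jz_j^T-\Gamma)$. The variance bound $nB\Gamma$ is enlarged along its top eigenvector to have norm $nB$, so its intrinsic dimension is at most $2B$.

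**Proposition 3.2** ([15, Theorem 1]) *Let $\ell$ be a nonnegative loss with an $S$-Lipschitz derivative. Suppose it is bounded by $B$ on a class whose Rademacher complexity is at most $\mathcal R$ on every sample of size $n$. With probability at least $1-e^{-t}$, every member of the class satisfies*

$$E\ell\le\hat E\ell+C_0\Big(\sqrt{w\,\hat E\ell}+w\Big),\qquad w=S\mathcal R^2\ln^3n+Bt/n,$$

*where $C_0$ is an absolute constant.*

In this section $C$ denotes constants that depend only on $A,\sigma,\alpha$.

**Lemma 3.1** *Assume (1). Let $n\ge3$, $0<\lambda\le1$, and suppose $\epsilon=\sqrt{\ln^3n/(n\lambda)}\le1/2$. With probability at least $1-17n^{-2}$,*

$$\|Q_\nu^{1/2}(\hat\Sigma-\Sigma)Q_\nu^{1/2}\|\le3\epsilon/\ln n\le\epsilon\qquad\text{for all }\nu\ge\lambda,\tag{3}$$

$$(E_{x,y}-\hat E)b_h\le\epsilon\,h\cdot\hat\Sigma h+C\epsilon\lambda\qquad\text{for all }\|h\|\le2A.\tag{4}$$

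**Proof** The assumptions force $\ln n\ge3$ and $1/\lambda\le n$. Proposition 3.1 with $z=Q_\lambda^{1/2}\phi_x$ and $B=1/\lambda$ gives (3) at $\nu=\lambda$, except with probability $16n^{-2}$. Larger $\nu$ follow because $Q_\nu\preceq Q_\lambda$.

Next regard $b_h$ as a loss evaluated at $h(x)$, with label $(x,y)$. Apply Proposition 3.2 with $S=2\alpha$, $B=4\alpha A^2$, $\mathcal R=2A/\sqrt n$ and $t=2\ln n$. Then $w\le C\epsilon^2\lambda$ and $\hat Eb_h\le\alpha\,h\cdot\hat\Sigma h$. The arithmetic-geometric mean inequality gives (4). $\square$

**Theorem 3.1** *Under the assumptions of Lemma 3.1, for every model $\Omega$,*

$$EL(\hat p_0)-L(p_\Omega)\le(1+C\epsilon)\Big(\lambda A^2+\frac{\sigma^2D_\lambda}n\Big),$$

$$EL(\hat p_\lambda)-L(p_\Omega)\le(1+C\epsilon)\Big(\lambda A^2+\frac{\sigma^2D^*_\lambda}n\Big).$$

**Proof** Every member of $\Omega$ has excess risk at most $4\sigma A+4\alpha A^2$. The event where (3) or (4) fails therefore contributes at most $Cn^{-2}\le C\epsilon\lambda$. On its complement we bound the excess risk by a nonnegative variable, and then take the unrestricted expectation of that variable.

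For $\hat p_0$, use Lemma 2.1 with $R=0$ and add $\lambda(A^2-\|p+h\|^2)\ge0$. By (4) and (3),

$$\begin{aligned}L(\hat p_0)-L(p)&\le\lambda(A^2-\|p\|^2)+2(\xi-\lambda p)\cdot h-(1-\epsilon)\|h\|^2_{\hat\Sigma+\lambda}+C\epsilon\lambda\\&\le\lambda(A^2-\|p\|^2)+(1-\epsilon)^{-2}\|\xi-\lambda p\|_{Q_\lambda}^2+C\epsilon\lambda.\end{aligned}$$

Since $E\|\xi-\lambda p\|^2_{Q_\lambda}\le\sigma^2D_\lambda/n+\lambda\|p\|^2$, the first bound follows.

For $\hat p_\lambda$, combine Lemma 2.1 with (4), maximize over $h$, and use (2):

$$L(\hat p_\lambda)-L(p)\le\frac{\|\xi\|^2_{\hat G_\lambda^{-1}}-2\lambda\,\xi\cdot\hat R_\lambda^{-1}p+\lambda\|p\|^2}{1-\epsilon}+C\epsilon\lambda.$$

We now remove the hats. By (3), for all $u,v\in H$ and $\nu\ge\lambda$,

$$|u\cdot(\hat Q_\nu-Q_\nu)v|\le\frac{6\epsilon}{\ln n}\|u\|_{Q_\nu}\|v\|_{Q_\nu}.$$

Proposition A.1 then gives $\hat G_\lambda^{-1}\preceq(1+2\epsilon)G_\lambda^{-1}$.

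For the cross term, note that $\sqrt\nu\|p\|_{Q_\nu}\le A$. Also $\nu Q_\nu\preceq\min(\nu,2)Q_\lambda$, because $\Sigma+\lambda\preceq2I$. Proposition A.1 therefore gives

$$2\lambda\,|\xi\cdot(\hat R_\lambda^{-1}-R_\lambda^{-1})p|\le\frac{C\epsilon}{\ln n}\|\xi\|_{Q_\lambda}\int_0^1\min\Big(\frac{\sqrt\lambda}t,\sqrt2\Big)dt\le C\epsilon\sqrt\lambda\,\|\xi\|_{Q_\lambda}.$$

Since $Q_\lambda\preceq4G_\lambda^{-1}$, we arrive at

$$L(\hat p_\lambda)-L(p)\le\|\xi-R_\lambda p\|^2_{G_\lambda^{-1}}+C\epsilon\big(\lambda+\|\xi\|^2_{G_\lambda^{-1}}\big).$$

The first term has expectation $E\|\xi\|^2_{G_\lambda^{-1}}+\lambda\|p\|^2$, and $E\|\xi\|^2_{G_\lambda^{-1}}\le\sigma^2D^*_\lambda/n$. $\square$

The condition number $\alpha$ appears only in the lower order terms.

**Corollary 3.1** *Under (1) and (C1), $\mathcal E_n^{\rm erm}\le(1+o(1))\Delta_n$ and $\mathcal E_n^{\rm opt}\le(1+o(1))\Delta_n^*$.*

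**Proof** Take a scale that attains the relevant infimum within a factor $1+o(1)$, and increase it by $(\Delta_n\ln^3n/n)^{1/2}=o(\Delta_n)$. The dimension does not increase, and now $\epsilon\to0$. The scale tends to zero because $\Delta_n\le2A\sigma/\sqrt n$. Finally, $\Delta_n\le2\Delta_n^*$ by Proposition A.2. $\square$

## 4 Lower bounds

In this section the loss is least squares. We fix $\delta\in(0,1/4)$, and implied constants may depend on it. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $|\cdot|$ for the Euclidean norm.

If $Z_1,\dots,Z_n$ are independent copies of a centered vector $Z$ with covariance $\Gamma$, expanding the square gives

$$\operatorname{Var}\Big(\Big\|n^{-1/2}\sum_jZ_j\Big\|^2\Big)\le2\operatorname{tr}\Gamma^2+E\|Z\|^4/n.\tag{5}$$

### Empirical risk minimization on a cone

We construct a cone whose apex is optimal and along which the true risk grows linearly. The slope is just small enough for the noise to push the empirical minimizer to the far end.

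**Theorem 4.1** *For least squares, under (C1) and (C2), $\mathcal E_n^{\rm erm}=(1+o(1))\Delta_n$.*

**Proof** Let $y=\pm\sigma$ with $E[y|x]=-\sigma u_1(x)$, which is possible because $|u_1(x)|\le1$. Let $\Pi$ project onto $u_1^\perp$, and put $\xi=\hat Ey\Pi\phi_x$. This vector is centered and has covariance $\sigma^2\Pi\Sigma/n$.

Set $V(\lambda)=\frac{\sigma^2}n\sum_{i\ge2}\lambda_i/(\lambda_i+\lambda)$. Choose $\lambda$ to minimize $(1-\delta)\lambda A^2+V(\lambda)$ over $\lambda\ge\delta\Delta_n/A^2$. The minimum lies between $(1-\delta)\Delta_n-\sigma^2/n$ and $2\Delta_n$, so $\lambda\asymp\Delta_n$.

Write $V=V(\lambda)$ and $a^2=-V'(\lambda)$. Then $a^2\le(1-\delta)A^2$, with equality unless $\lambda$ is the left endpoint. In either case

$$V+\lambda a^2\ge(1-2\delta-o(1))\Delta_n.\tag{6}$$

Put $k^*=Q_\lambda\xi$. The variables $\xi\cdot k^*$ and $\lambda\|k^*\|^2$ have means $V$ and $\lambda a^2$. By (5), their variances are $O(\Delta_n/n)$. With $r^2=a^2+(n\Delta_n)^{-1/4}$, it follows that

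$$\xi\cdot k^*=V+o_P(\Delta_n),\qquad\|k^*\|=r+o_P(1),\qquad\Pr(\|k^*\|\le r)\to1.$$

Let $\theta=(1-\delta)\lambda r^2/(\sigma\lambda_1)$ and

$$\Omega=\{t\theta u_1+k:\ 0\le t\le1,\ k\perp u_1,\ \|k\|\le tr\}.$$

By (C2), $\theta\to0$ and $\theta^2\lambda_1=o(\Delta_n)$. In particular $\Omega$ is a model for large $n$. For $q=t\theta u_1+k\in\Omega$,

$$L(q)-L(0)=t^2\theta^2\lambda_1+k\cdot\Sigma k+2t(1-\delta)\lambda r^2.\tag{7}$$

Thus $p_\Omega=0$, and (1) holds.

Put $U=\|k-k^*\|^2_{\Sigma+\lambda}$, so that $k\cdot\Sigma k-2\xi\cdot k=U-\xi\cdot k^*-\lambda\|k\|^2$. The fluctuation of $\theta\hat Eyu_1(x)$ is $O_P(\theta\sqrt{\lambda_1/n})=o_P(\Delta_n)$. By (3), $q\cdot(\hat\Sigma-\Sigma)q=o_P(1)(U+\Delta_n)$. Hence, uniformly over $\Omega$,

$$\hat L(q)-\hat L(0)=(1+o_P(1))U-V-\lambda\|k\|^2+2t(1-\delta)\lambda r^2+o_P(\Delta_n).$$

Compare an empirical minimizer $(t,k)$ with $(1,k^*)$, and use $\|k\|\le tr$. This first shows $U=O_P(\Delta_n)$, and then

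$$U\le\lambda r^2\big[(1-t)^2-2\delta(1-t)\big]+o_P(\Delta_n).$$

On the other hand, $U\ge\lambda\|k-k^*\|^2\ge\lambda r^2(1-t)^2-o_P(\Delta_n)$. Together these give $\lambda r^2(1-t)=o_P(\Delta_n)$ and $U=o_P(\Delta_n)$. Consequently

$$k\cdot\Sigma k=k^*\cdot\Sigma k^*+o_P(\Delta_n)=V-\lambda r^2+o_P(\Delta_n).$$

By (7) and (6), the excess risk is at least $(1-2\delta)^2\Delta_n-o_P(\Delta_n)$. It is nonnegative, so its expectation is at least $((1-2\delta)^2-o(1))\Delta_n$. Let $\delta\to0$ and use Corollary 3.1. $\square$

### Arbitrary estimators on convex hulls of random codes

When a random code has more words than a channel can distinguish, knowing the code barely changes the posterior mean of the transmitted word. For the Gaussian channel this effect is studied in [9]. Our proof uses the truncation argument from soft covering and importance sampling [5, 6]. It also accounts for the cost of having to answer inside the convex hull of the code.

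Let $\pi$ be the uniform distribution on the unit sphere of $\mathbb R^d$. Let $\operatorname{cap}(t)=\pi\{v:v\cdot u\ge t\}$, where $u$ is any unit vector. We use the standard estimates (see [14])

$$\operatorname{cap}(t)\le(1-t^2)^{(d-1)/2},\qquad\operatorname{cap}(t)=(1-t^2)^{d/2}e^{o(d)}.\tag{8}$$

The first holds for $0<t<1$, and the second uniformly on compact subsets of that interval.

**Lemma 4.1** *Let $v^1,\dots,v^N$ be independent with distribution $\pi$. Choose $v$ uniformly among them, and draw $Y$ from a density $q(\cdot|v)$. Put*

$$\Lambda(v,Y)=\frac{q(Y|v)}{\int q(Y|v')\,\pi(dv')},$$

*and suppose $\Pr(\Lambda(v,Y)>K)\le\zeta$ for some $K\le N$. Let $\hat w$ be a function of $Y$ and the code, with values in the convex hull of the code. Then for all $\rho,t\in(0,1)$,*

$$E\big[2v\cdot\hat w-(1-\rho)|\hat w|^2\big]\le(1+\rho)t^2+3\sqrt{K/N}+8\zeta+4N\operatorname{cap}(t).$$

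**Proof** Under $E_0$, let $Y$ keep its marginal distribution but be independent of the code. Set

$$m=E[v|Y],\qquad\bar m=\frac1N\sum_k\Lambda(v^k,Y)v^k,\qquad\bar\Lambda=\frac1N\sum_k\Lambda(v^k,Y).$$

The expectation to be bounded equals $E_0[2\bar m\cdot\hat w-(1-\rho)\bar\Lambda|\hat w|^2]$.

Under $E_0$ and given $Y$, the two averages have independent terms, with means $m$ and $1$. Split each term according to whether $\Lambda\le K$. Since $E_0\Lambda^2 1_{\Lambda\le K}\le K$ and $E_0\Lambda1_{\Lambda>K}\le\zeta$, both $E_0|\bar m-m|$ and $E_0|\bar\Lambda-1|$ are at most $\sqrt{K/N}+2\zeta$. Replacing $(\bar m,\bar\Lambda)$ by $(m,1)$ thus costs at most $3\sqrt{K/N}+6\zeta$.

Because $\hat w$ is in the convex hull,

$$2m\cdot\hat w-(1-\rho)|\hat w|^2\le(1-\rho)|m|^2+2\rho\max_k m\cdot v^k.$$

By independence, $E_0\max_km\cdot v^k\le tE|m|+N\operatorname{cap}(t)$.

It remains to bound $m$. Changing measure on $\{\Lambda\le K\}$ gives $\Pr(v\cdot m>t|m|)\le\zeta'$, where $\zeta'=\zeta+K\operatorname{cap}(t)$. Hence

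$$E|m|^2=E\,v\cdot m\le tE|m|+\zeta'\le\tfrac12(t^2+E|m|^2)+\zeta'.$$

It follows that $E|m|^2\le t^2+2\zeta'$ and $tE|m|\le t^2+\zeta'$. Substituting these bounds proves the lemma. $\square$

We can now prove the main result.

**Theorem 4.2** *For least squares, under (C1) and (C3), $\mathcal E_n^{\rm opt}=(1+o(1))\Delta_n^*$.*

**Proof** *Step 1: grouping the eigenvalues.* Put $\kappa=\ln^2n/n$ and $\gamma_b=(1+\delta)^{-b}\Delta_n^*/(\delta A)^2$ for $b\ge0$. Discard the eigenvalues below $\kappa$. Round each remaining eigenvalue down to the largest $\gamma_b$ that does not exceed it. This gives $O(\ln n)$ nonempty blocks, of sizes $d_b$. Discard also the blocks with $d_b<\ln n$. Sums over $b$ refer to the blocks that remain.

With $g_\lambda$ as in Proposition A.3, define

$$F(\lambda)=\lambda A^2+\frac{\sigma^2}n\sum_bd_b\,g_\lambda(\gamma_b),\qquad\lambda\ge\delta\Delta_n^*/A^2.$$

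If $\lambda\le\Delta_n^*/A^2$, rounding retains at least a fraction $1-2\delta$ of each term of $D^*_\lambda$. For $b\ge1$ this holds because $g_\lambda(\gamma)/\gamma$ is decreasing, and for $b=0$ because $g_\lambda(\gamma_0)\ge1-2\delta$. The discarded terms sum to at most

$$O(\ln^2n)+\frac1{4\lambda}\sum_{\lambda_i<\kappa}\lambda_i=o(n\Delta_n^*),$$

by (C1) and (C3). Thus $F(\lambda)\ge(1-2\delta-o(1))\Delta_n^*$. For larger $\lambda$ this inequality is immediate.

From now on let $\lambda$ minimize $F$, so that $F(\lambda)\le2\Delta_n^*$. Put

$$\rho_b=\sqrt{\lambda/(\lambda+\gamma_b)}\ \ge\ \rho_*:=(1+\delta^{-3})^{-1/2}.$$

By Proposition A.3, the condition $F'(\lambda)\ge0$ reads

$$\frac{\sigma^2}{n\lambda}\sum_bd_b\frac{\rho_b(1-\rho_b)}{1+\rho_b}\le A^2,\tag{9}$$

with equality unless $\lambda$ is the left endpoint. Since $(1+\rho_b)g_\lambda(\gamma_b)=1-\rho_b$, the quantity $T=\frac{\sigma^2}n\sum_bd_b(1-\rho_b)$ satisfies

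$$(1-3\delta-o(1))\Delta_n^*\le T\le2\Delta_n^*.\tag{10}$$

*Step 2: the model.* Let $e_b(x)\in\mathbb R^{d_b}$ have coordinates $u_i(x)/\sqrt{\lambda_i}$, for $i$ in block $b$. These functions are orthonormal in $L_2(P)$, and $\sum_b|e_b(x)|^2\le1/\kappa$.

Put $\eta=(\ln n)^{-1/4}$, $\sigma_0=\sigma/(1+\eta)$ and $\tau_b^2=d_b/(n\rho_b)$. For $v=(v_b)$ with $|v_b|\le1$, define

$$\mu_v(x)=\sigma_0\sum_b\tau_b\,v_b\cdot e_b(x),\qquad p_v(x)=\sigma_0\sum_b(1-\rho_b)\tau_b\,v_b\cdot e_b(x).$$

Since $\gamma_b=\lambda(1-\rho_b^2)/\rho_b^2$, inequality (9) gives

$$\|p_v\|^2\le\sigma_0^2\sum_b(1-\rho_b)^2\tau_b^2/\gamma_b\le A^2.$$

Let $a_b=(1+\rho_b)^{-1/2}$, and fix $\beta>0$ with $(1+\rho_*)^{-1/2}+4\beta<1$. In each block independently, draw a code of $N_b=\lceil1/\operatorname{cap}(a_b+2\beta)\rceil$ independent uniform unit vectors. For small $\beta$, its rate is just above $\frac12\ln(1+1/\rho_b)$, the Gaussian capacity at signal-to-noise ratio $1/\rho_b$. Our model is

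$$\Omega=\{p_w:\ \text{each }w_b\text{ lies in the convex hull of code }b\}.$$

Choose each $v_b$ uniformly from its code. Direct calculation gives

$$\|p_w-\mu_v\|_2^2-\|p_v-\mu_v\|_2^2=\frac{\sigma_0^2}n\sum_bd_b(1-\rho_b)\,r_b,\qquad r_b=\frac{1+\rho_b-2v_b\cdot w_b+(1-\rho_b)|w_b|^2}{\rho_b}.\tag{11}$$

Here $0\le r_b\le4/\rho_*$, so (11) is always $O(\Delta_n^*)$.

Let $X_v$ be the set of $x$ at which both $|\mu_v(x)|$ and $|p_v(x)|$ are at most $\eta\sigma_0$. A uniform unit vector satisfies $Ee^{v_b\cdot u}\le e^{|u|^2/(2d_b)}$. For fixed $x$, the variables $\mu_v(x)/\sigma_0$ and $p_v(x)/\sigma_0$ are therefore sub-Gaussian with variance parameter at most $1/(\rho_*\ln^2n)$. Hence

$$E\,P(X_v^c)\le4\exp\big(-\tfrac12\rho_*\ln^{3/2}n\big).$$

Call $v$ *good* if $P(X_v^c)\le n^{-9}$ and each $v_b$ is at distance at least $1/n$ from the other words of its code. By (8), the distance condition fails in block $b$ with probability at most $e^{O(d_b)}n^{-(d_b-1)}$. Thus $v$ is good with probability $1-o(1)$.

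*Step 3: an auxiliary experiment.* Let $\psi=\operatorname{artanh}$ on $[-\eta,\eta]$, and continue it linearly with matching slopes. Put

$$\ell_z(t)=z\psi(t)-\ln(2\cosh\psi(t)),\qquad z=\pm1.$$

Draw $x\sim P$, and let $y=\sigma_0z$ with probability $\exp\ell_z(\mu_v(x)/\sigma_0)$. On $X_v$ we then have $E[y|x]=\mu_v(x)$. The derivative $\ell_z'$ is Lipschitz, and almost everywhere $\ell_z''\ge-(1+4\eta)/(1-\eta^2)^2$.

We claim that in this experiment every estimator $p_{\hat w}\in\Omega$, measurable in the sample and the codes, satisfies

$$Er_b\ge1-12\beta/\rho_*-o(1),\tag{12}$$

uniformly in $b$.

Fix a block and drop its index. Let $Y$ consist of the sample together with the codes and chosen words of all other blocks. Let $s_j$ be the derivative $\ell'_{z_j}$ at the true argument for example $j$, and put

$$S=(nd)^{-1/2}\sum_js_j\,e(x_j).$$

Condition on chosen words for which $P(X_v^c)\le n^{-9}$. The summands of $S$ are then independent and centered. For large $n$ we have $|s_j|\le3$. Also $E[s_j^2|x_j]$ is at most $2$, and equals $1+O(\eta^2)$ on $X_v$. Since $|e(x)|^2\le n$, the covariance of $S$ has trace $1+o(1)$ and norm at most $2/d$. By (5), and because $d\ge\ln n$,

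$$|S|^2=1+o_P(1),\qquad v\cdot S=o_P(1).$$

Proposition 3.1 with $B=1/\kappa$ gives $\hat Ee(x)e(x)^T\preceq(1+\eta)I$ with probability $1-o(1)$. On this event, apply Taylor's formula and the identity $\frac12|v'-v|^2=-v\cdot(v'-v)$. For all unit vectors $v'$ we obtain

$$\ln\frac{q(Y|v')}{q(Y|v)}\ge\frac d\rho\,W\cdot(v'-v),\qquad W=\frac{(1+4\eta)(1+\eta)}{(1-\eta^2)^2}\,v+\sqrt\rho\,S.$$

The cosine of the angle between $v$ and $W$ is $a+o_P(1)$. With probability $1-o(1)$, therefore, $q(Y|v')\ge q(Y|v)$ on a set of $\pi$-measure at least $\operatorname{cap}(a+\beta)$.

Lemma 4.1 now applies with $K=1/\operatorname{cap}(a+\beta)$, $\zeta=o(1)$ and $t=a+3\beta$. By (8), both $K/N$ and $N\operatorname{cap}(t)$ tend to zero. Hence

$$Er\ge\frac{(1+\rho)\big(1-(a+3\beta)^2\big)}\rho-o(1).$$

Since $(1+\rho)(1-a^2)=\rho$, this proves (12). The errors are uniform because $d_b\ge\ln n$ and $\rho_b\ge\rho_*$.

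For fixed codes, let $\mathcal B$ be the Bayes risk for the loss (11) in the auxiliary experiment. The Bayes rule projects the posterior mean of $v_b/(1-\rho_b)$ onto the convex hull of code $b$, so it is measurable in the codes. Averaging over the codes and using (12), we get

$$E\mathcal B\ge(1-12\beta/\rho_*-o(1))\,T.\tag{13}$$

*Step 4: enforcing the noise condition.* For good $v$, keep the auxiliary distribution on $X_v$, and set $y=p_v(x)$ outside it. Then $|y-p_v(x)|\le\sigma$ everywhere. Because $\sum_bd_b\le1/\kappa$, the Cauchy–Schwarz inequality gives $|\mu_v(x)-p_v(x)|\le\sqrt n$ for large $n$. The new regression function $\tilde\mu_v$ therefore satisfies $\|\tilde\mu_v-\mu_v\|_2\le n^{-4}$.

We check that $p_\Omega=p_v$. Let $w$ be obtained from $v$ by replacing one word $v_b$ with another word of the same code. Then

$$\langle\tilde\mu_v-p_v,\,p_w-p_v\rangle\le\|p_w-p_v\|_2\Big(n^{-4}-\tfrac12\sigma_0\rho_b\tau_b|w_b-v_b|\Big)\le0,$$

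since $\tau_b\ge n^{-1/2}$ and $|w_b-v_b|\ge1/n$. Every element of $\Omega-p_v$ is a nonnegative combination of such differences. Thus $p_v$ is optimal in $\Omega$, and (1) holds.

The modification changes the distribution of the sample by at most $n^{-8}$ in total variation. The excess risk of $p_w$ differs from (11) by at most $4An^{-4}$. Since (11) is $O(\Delta_n^*)$, for fixed codes the minimax excess risk on $\Omega$ is at least

$$\mathcal B-O(\Delta_n^*)\Pr(v\text{ is not good}\mid\text{codes})-o(\Delta_n^*).$$

Some choice of codes makes this at least its average. Apply (13) and (10), and let $n\to\infty$, then $\beta\to0$, then $\delta\to0$. Corollary 3.1 supplies the matching upper bound. $\square$

Neither lower bound holds under (C1) alone. Suppose there are $N\gg n$ eigenvalues equal to $1/N$. Then every member of every model has excess risk $O(N^{-1/2})$, whereas $\Delta_n\asymp n^{-1/2}$. However, (C3) can be dropped if, as in [18, Corollary 3.1], we are only given an upper bound on the effective dimension.

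**Corollary 4.1** *Let $\bar D_\lambda$, $\bar D^*_\lambda$ and $\bar\Delta_n^*$ belong to a kernel and input distribution satisfying (C1). For least squares, the supremum of $\mathcal E_n^{\rm opt}$ over all kernels and input distributions with $\|\phi_x\|\le1$ and $D_\lambda\le\bar D_\lambda$ for every $\lambda$ is $(1+o(1))\bar\Delta_n^*$.*

**Proof** Proposition A.1 gives $D_\lambda^*\le\bar D_\lambda^*$. The upper bound follows from Theorem 3.1, with $\lambda$ chosen for $\bar D^*$ as in Corollary 3.1.

For the lower bound, let $m$ be the sum of the given eigenvalues below $\kappa=\ln^2n/n$. Replace them by $\lfloor m/\kappa\rfloor$ copies of $\kappa$. The new spectrum is realized by a diagonal kernel on a countable set, and it satisfies (C3). Moreover $D_\lambda\le\bar D_\lambda$ and $D_\lambda^*\ge\bar D^*_{\lambda+\kappa}-1$. Hence $\Delta_n^*\ge\bar\Delta_n^*-\kappa A^2-\sigma^2/n=(1-o(1))\bar\Delta_n^*$, and Theorem 4.2 applies. $\square$

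## 5 Examples

The upper bounds below hold for every loss satisfying (1). Statements of sharpness refer to least squares.

### Worst case over kernels

We always have $D_\lambda\le1/\lambda$ and $D^*_\lambda\le1/(4\lambda)$. Use Theorem 3.1 at scale $\sigma/(A\sqrt n)$ for $\hat p_0$, and at $\lambda=\sigma/(2A\sqrt n)$ for $\hat p_\lambda$. This gives

$$EL(\hat p_0)-L(p_\Omega)\le(2+o(1))\frac{A\sigma}{\sqrt n},\qquad EL(\hat p_\lambda)-L(p_\Omega)\le(1+o(1))\frac{A\sigma}{\sqrt n}.$$

Both constants are sharp. Take the kernel $1_{x=x'}$, give one point probability $n^{-1/4}$, and spread the remaining probability evenly over $\lceil n^{3/4}\rceil$ points. Then (C1)–(C3) hold, $\Delta_n\sim2A\sigma/\sqrt n$, and $\Delta_n^*\sim A\sigma/\sqrt n$. Empirical risk minimization therefore needs asymptotically four times as many examples as $\hat p_\lambda$ for the same worst case guarantee.

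### Finite dimensional problems

Suppose that $H$ has dimension $d\gg\ln^3n$ and that $\lambda_d\gg d/n$. For $\lambda=O(d/n)$, both effective dimensions equal $(1-o(1))d$. Thus $\Delta_n\sim\Delta_n^*\sim\sigma^2d/n$. All three conditions hold, and empirical risk minimization has the optimal constant.

### Smoothing splines

Suppose $\lambda_i\sim ci^{-2s}$ with $s>1/2$, as for periodic splines under the uniform distribution. Put $\theta=1/(2s)$. Comparison with an integral gives $D_\lambda\sim c_1\lambda^{-\theta}$, where $c_1=c^\theta\pi\theta/\sin(\pi\theta)$. By Proposition A.1 and dominated convergence,

$$\frac{D^*_\lambda}{D_\lambda}\to k_\theta=\frac4\pi\int_0^1t^{2\theta}\sqrt{1-t^2}\,dt=\frac{\Gamma(\theta+\frac12)}{\sqrt\pi\,\Gamma(\theta+2)}.$$

Consequently

$$\Delta_n\sim\Big(1+\frac1\theta\Big)A^2\Big(\frac{\theta c_1\sigma^2}{A^2n}\Big)^{1/(1+\theta)},\qquad\Delta_n^*\sim k_\theta^{1/(1+\theta)}\Delta_n.$$

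Conditions (C1) and (C2) are clear. The sum in (C3) is $O((\ln^2n/n)^{1-\theta})$, while $n\Delta_n^2\asymp n^{-(1-\theta)/(1+\theta)}$, so (C3) holds too. Both expressions are therefore sharp.

For the same guarantee over all models, empirical risk minimization needs $1/k_\theta$ times the optimal sample size. This factor exceeds $1$ for every $s$, and equals $3\pi/4$ at $s=1$.

## 6 Conclusion

For least squares, under our spectral conditions, Zhang's effective dimension gives the exact excess risk of empirical minimization on the hardest convex model in a ball. Its semicircle average $D^*_\lambda$ gives the exact minimax value. A single penalty attains the latter bound for all models, and for all losses satisfying (1).

We have not determined the constant for a particular nonquadratic loss such as the logistic loss. The constant also remains open for a particular input distribution at which eigenvalues of order $1/n$ or smaller contribute a fixed fraction of the dimension.

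## A Properties of the averaged effective dimension

Let $\omega(dt)=\frac4\pi\sqrt{1-t^2}\,dt$, a probability measure on $[0,1]$.

**Proposition A.1** *With $\nu=\lambda/t^2$,*

$$2\lambda R_\lambda^{-1}=\int\nu Q_\nu\,\omega(dt),\qquad G_\lambda^{-1}=\int Q_\nu\,\omega(dt),\qquad D^*_\lambda=\int D_\nu\,\omega(dt).$$

*The same identities hold for the empirical operators.*

**Proof** The substitution $t=\sin\varphi$ gives $\int(1+ut^2)^{-1}\omega(dt)=2/(1+\sqrt{1+u})$. With $u=\gamma/\lambda$, this is the first identity at an eigenvalue $\gamma$. Subtracting it from $1$ and dividing by $\gamma$ gives the second, and the case $\gamma=0$ follows by continuity. For the third, multiply by $\Sigma$ and take the trace. $\square$

**Proposition A.2** *We have $\frac14Q_\lambda\preceq\frac12Q_{2\lambda}\preceq G_\lambda^{-1}\preceq Q_{4\lambda}$. Consequently $\frac12\Delta_n\le\Delta_n^*\le\Delta_n$.*

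**Proof** Use $\gamma+4\lambda\le(\sqrt\lambda+\sqrt{\gamma+\lambda})^2\le2(\gamma+2\lambda)$. In particular $\frac12D_{2\lambda}\le D_\lambda^*\le D_\lambda$. $\square$

**Proposition A.3** *Let $g_\lambda(\gamma)=\gamma/(\sqrt\lambda+\sqrt{\gamma+\lambda})^2$ and $\rho=\sqrt{\lambda/(\lambda+\gamma)}$. Then $g_\lambda(\gamma)$ increases in $\gamma$, the ratio $g_\lambda(\gamma)/\gamma$ decreases, and*

$$g_\lambda(\gamma)=\frac{1-\rho}{1+\rho},\qquad-\lambda\frac{\partial}{\partial\lambda}g_\lambda(\gamma)=\rho\,g_\lambda(\gamma).$$

**Proof** Dividing numerator and denominator by $\lambda+\gamma$ gives the first formula. Differentiating it, with $\partial\rho/\partial\lambda=\rho(1-\rho^2)/(2\lambda)$, gives the second. The monotonicity statements can be read from the two expressions for $g_\lambda$. $\square$
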